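# Imitation Learning from Vague Feedback without the Expert Ratio: Identifiability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In imitation learning from vague feedback, an annotator can order two demonstrations only if exactly one comes from the expert. Cai et al. (2023) recover the expert distribution from such data when the expert ratio $\alpha$ is known, or when the expert and non-expert distributions are mutually irreducible. We show that the sequential structure of demonstrations can replace both requirements. Outside one explicit degenerate case, the data distribution leaves at most two candidate experts. It leaves only one if the demonstrators disagree on a cycle. We then determine the minimax error from $n$ pairs. For a stochastic expert, an unknown ratio adds $(\alpha^2n)^{-1/4}+\zeta$ to the error, whatever the discriminator class, where $\zeta$ measures the expert's failure to return to its start. For a deterministic expert in a class $\Pi$, the error in an arbitrary unknown environment is of order $(\alpha+\kappa)\log|\Pi|/(\alpha^2n)$, where $\kappa\le1$ measures overlap with the non-experts. Our algorithms need none of $\alpha$, $\zeta$ and $\kappa$.

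## 1 Introduction

Imitation learning (IL) trains an agent from demonstrations instead of rewards [2, 3]. Demonstrations collected at scale often contain only a minority of expert trajectories, and identifying them is costly. Cai, Zhang, Chiang and Sugiyama [1] therefore introduced *Vaguely Pairwise Imitation Learning (VPIL)*. An annotator splits each pair of trajectories between a better set $\Gamma^+$ and a worse set $\Gamma^-$, and guesses unless exactly one of the two is an expert trajectory.

Their main result [1, Theorem 2] recovers the expert's occupancy measure from those of the two sets:
$$
p_{\mathsf E}=\frac{1+\alpha}{2\alpha}\,p_+-\frac{1-\alpha}{2\alpha}\,p_-. \tag{1}
$$
The formula requires the expert ratio $\alpha$. They identify $\alpha$ under mutual irreducibility, meaning that neither the expert nor the non-expert distribution contains a positive fraction of the other [1, Proposition 1]. This always fails for softmax policies in a finite environment. Their finite-sample result [1, Theorem 3] takes $\alpha$ as given and concerns the discriminator for a fixed policy. It does not say how accurately the expert can be learned when $\alpha$ is unknown.

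In this work, we answer this question using information that occupancy measures discard: a single policy generates each whole trajectory. Table 1 lists the resulting rates.

Table 1: Minimax errors at constant confidence, capped at one and omitting a truncation term $\gamma^{T/2}$. Here $\mathcal F$ is the discriminator class.

| Expert | Ratio | Minimax error |
|---|---|---|
| Stochastic | Known | $\sqrt{\log\lvert\mathcal F\rvert/(\alpha^2n)}$ |
| Stochastic | Unknown | $\sqrt{\log\lvert\mathcal F\rvert/(\alpha^2n)}+(\alpha^2n)^{-1/4}+\zeta$ |
| Deterministic | Known or unknown | $(\alpha+\kappa)\log\lvert\Pi\rvert/(\alpha^2n)$ |

In Section 4, we study identifiability and obtain a necessary and sufficient condition when there is one non-expert. In Section 5, we give two algorithms with finite-sample guarantees for any number of non-experts. In Section 6, we give matching lower bounds.

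## 2 Related Work

Recovering a component from contaminated samples is the subject of mixture proportion estimation (MPE). Its standard guarantees assume irreducibility or stronger conditions [4–6]. Zhu et al. [7] relax this by assuming a known, tight upper bound on a class posterior. Closest to our treatment of stochastic experts, Hirose et al. [8] solve a moment equation built from two conditionally independent feature views and prove asymptotic normality. Independence and grouped observations also identify components in [9, 10]. We borrow the idea of finding a pure component through a quadratic moment. Here the views are extracted from one trajectory, and the bounds remain valid as the expert and non-experts become indistinguishable.

Cutting a trajectory at its returns goes back to regeneration theory [11] and de Finetti's theorem for Markov chains [12]. The exponent $1/4$ is familiar from parametric mixtures [13, 14]. Kausik et al. [15] learn mixtures of Markov chains and MDPs under mixing and separation conditions on the components. We need no such conditions on the non-experts.

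For clean data and a deterministic expert, Foster et al. [3] proved the horizon-free rate $\log|\Pi|/n$ for behavior cloning. We use the first-disagreement coupling found in this line of work [3, 16]. Sriraman et al. [17] corrupt individual actions rather than whole trajectories, and handle unknown corruption through online queries. Pan et al. [18] dispense with comparisons and learn quality scores by self-training. We know of no earlier minimax rates for VPIL.

## 3 Preliminaries and Problem Setting

### 3.1 Preliminaries

**Markov Decision Process.** We consider a Markov decision process (MDP) with countable state and action spaces $\mathcal S,\mathcal A$, transition kernel $\mathcal P$, initial distribution $\mu$, discount factor $\gamma\in(0,1)$ and horizon $T\le\infty$. A trajectory is $\tau=(s_0,a_0,\dots,s_T)$, and $P_\pi$ is its law under policy $\pi$. Policies are stationary unless stated otherwise. A law is *pure* if it equals $P_\pi$ for some stationary $\pi$.

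**Occupancy Measure.** Let $G$ be an independent random time with $\Pr[G=t]=(1-\gamma)\gamma^t$ for $t\ge0$. The occupancy measure $p_\pi$ is the law of $(s_G,a_G)$ when $\pi$ runs forever. We write $pf$ for the integral of $f$ under $p$. For a countable class $\mathcal F$ of discriminators $f:\mathcal S\times\mathcal A\to[0,1]$ that contains the constant $1$, let
$$
\|p-p'\|_{\mathcal F}=\sup_{f\in\mathcal F}|pf-p'f|.
$$

### 3.2 Vaguely Pairwise Imitation Learning

An *instance* consists of a ratio $\alpha\in(0,1)$, an expert $\pi_{\mathsf E}$ with law $P_{\mathsf E}$, and a mixture $P_{\mathsf{NE}}$ of $K$ non-expert laws with positive weights. We call these $K+1$ policies the demonstrators.

**Collection of Pairwise Datasets.** The procedure of [1] produces independent pairs $(\tau^+,\tau^-)$ with law
$$
J=\alpha^2P_{\mathsf E}\otimes P_{\mathsf E}+2\alpha(1-\alpha)P_{\mathsf E}\otimes P_{\mathsf{NE}}+(1-\alpha)^2P_{\mathsf{NE}}\otimes P_{\mathsf{NE}}. \tag{2}
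$$
The first members form $\Gamma^+$ and the second form $\Gamma^-$. Their laws are
$$
P_+=(2\alpha-\alpha^2)P_{\mathsf E}+(1-\alpha)^2P_{\mathsf{NE}},\qquad P_-=\alpha^2P_{\mathsf E}+(1-\alpha^2)P_{\mathsf{NE}}.
$$
Eliminating $P_{\mathsf{NE}}$ gives the trajectory version of (1):
$$
P_+=\lambda P_{\mathsf E}+(1-\lambda)P_-,\qquad \lambda=\frac{2\alpha}{1+\alpha}\ge\alpha. \tag{3}
$$
Subscripts $+$, $-$ and $\mathsf{NE}$ on other measures denote the corresponding mixtures over demonstrators.

## 4 Identification Framework for VPIL Problems with Unknown $\alpha$

In this section, we ask what $J$ determines. Call $\rho\in(0,1)$ *compatible* if some instance in the same MDP has ratio $\rho$ and pair law $J$. By (3), each compatible ratio determines one expert law.

A *cycle* of length $k\ge1$ at a state $\bar s$ is a state-action path of $k$ transitions from $\bar s$ to $\bar s$. The demonstrators *disagree on a cycle* if there are such a cycle, a time $t$ with $t+2k\le T$, and two demonstrators such that:

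- both visit $\bar s$ at time $t$ with positive probability;
- starting from $\bar s$, they follow the cycle with different probabilities.

**Theorem 1.** *Suppose $P_{\mathsf E}\ne P_{\mathsf{NE}}$.*

*(a) If $P_+$ and $P_-$ are both pure, the compatible ratios form an interval. It equals $\{\alpha\}$ if and only if $P_{\mathsf E}$ and $P_{\mathsf{NE}}$ are mutually irreducible.*

*(b) Otherwise, at most two ratios are compatible, and only $\alpha$ is compatible when $K=1$.*

*(c) For any $K$, only $\alpha$ is compatible if $P_{\mathsf E}$ and $P_{\mathsf{NE}}$ are mutually irreducible or the demonstrators disagree on a cycle.*

All proofs are in Appendix A. For $K=1$, the expert law is thus identifiable exactly when mutual irreducibility holds or one of $P_\pm$ is not pure. Part (c) contains the identifiability statement of [1, Proposition 1]. Indeed, for the infinite trajectories used there, irreducibility of the occupancy measures implies irreducibility of the trajectory laws. The next result shows how much is gained.

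**Corollary 1.** *Consider a finite MDP in which every state is reachable from every other, with $T\ge3|\mathcal S|$. Suppose all demonstrators give every action positive probability and $P_{\mathsf E}\ne P_{\mathsf{NE}}$. Then $p_{\mathsf E}$ and $p_{\mathsf{NE}}$ are never mutually irreducible, yet $\alpha$ and $P_{\mathsf E}$ are always identifiable.*

## 5 RESTart-based Occupancy REcovery (RESTORE) and VEto-Then-Optimize (VETO)

We now turn to finite samples. RESTORE handles stochastic experts, and VETO attains a faster rate for deterministic ones.

### 5.1 VPIL with a Stochastic Expert

**Restarts.** Let each transition carry a visible flag $z_{t+1}\in\{0,1\}$. The law of $(s_{t+1},z_{t+1})$ given the past depends only on $(s_t,a_t)$. Given also $z_{t+1}=1$, the state $s_{t+1}$ has law $\mu$.

With a single initial state, take $z_t=\mathbb 1[s_t=s_0]$. Logged resets are another example. If a known kernel satisfies $\mathcal P(\cdot|s,a)\ge\nu(s,a)\mu$, the learner can flag a transition to $s'$ with probability $\nu(s,a)\mu(s')/\mathcal P(s'|s,a)$ [11]. The choice $z\equiv0$ is always allowed.

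**Two Views of One Trajectory.** Put $H=\lfloor T/2\rfloor$. Draw $G$ and let $R=\min\{t>G:z_t=1\}$. If $R$ is finite and $R\le H$, set $X=(s_G,a_G)$. Then obtain $X'$ by applying the same rule, with a fresh $G$, to the trajectory shifted by $R$. Otherwise set $X=X'=\bot$. With $f(\bot)=0$ for every $f\in\mathcal F$, define
$$
q_\pi f=\mathbb E_\pi f(X),\qquad \zeta=\Pr\nolimits_{\mathsf E}[X=\bot],\qquad \Delta=\|q_{\mathsf E}-q_-\|_{\mathcal F}.
$$

The *non-return mass* $\zeta$ depends only on the expert. It is zero if $T=\infty$ and the expert restarts almost surely. It is at most $\gamma^{H/2}+(1-\nu)^{H/2}$ if each expert step restarts with conditional probability at least $\nu$. The *gap* $\Delta$ measures how much the expert differs from $\Gamma^-$ on steps followed by a restart.

The variables $f(X)$ and $f(X')$ show whether a law is too dispersed to come from one policy. RESTORE selects the largest ratio whose implied expert passes this test.

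**Algorithm 1** `RESTORE`

**Input:** $2n$ pairs, split into two halves; a class $\mathcal F$; tolerances $\varepsilon,\varepsilon_0$.

1. On the first half, let $\widehat q_\pm f$ and $\widehat p_\pm f$ be the averages over $\Gamma^\pm$ of $f(X)$ and $(1-\gamma)\sum_{t<T}\gamma^tf(s_t,a_t)$, respectively.
2. Choose $\widehat f\in\mathcal F$ maximizing $|\widehat q_+f-\widehat q_-f|$ to within $\varepsilon$.
3. On the second half, let $\widehat\Psi_\pm(c)$ be the average over $\Gamma^\pm$ of $\widehat f(X)\widehat f(X')-2c\widehat f(X)+c^2$.
4. Let $\widehat\lambda$ be the largest $u\in(0,1]$ satisfying the following inequality, or $1$ if there is none:
$$
\min_{c\in[0,1]}\big\{\widehat\Psi_+(c)-(1-u)\widehat\Psi_-(c)\big\}\le6\varepsilon_0. \tag{4}
$$
5. **Return** $\widehat\alpha=\widehat\lambda/(2-\widehat\lambda)$ and $\widehat p_{\mathsf E}=(\widehat p_+-(1-\widehat\lambda)\widehat p_-)/\widehat\lambda$.

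The output is formula (1) evaluated at $\widehat\alpha$. Let $\mathcal R_n$ be an upper bound on the Rademacher complexity $\mathbb E\sup_f\frac1n\sum_i\xi_if(Z_i)$, both for $Z_i\sim p_+$ and for $Z_i\sim p_-$. Set
$$
\varepsilon_0=\sqrt{\frac{\log(16/\delta)}{2n}},\qquad \varepsilon=2\mathcal R_n+\varepsilon_0,\qquad \eta_0=\frac{\varepsilon_0}\alpha,\qquad \eta=\frac\varepsilon\alpha.
$$

**Theorem 2.** *For every instance and $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\widehat\alpha\ge\alpha$ and*
$$
\|\widehat p_{\mathsf E}-p_{\mathsf E}\|_{\mathcal F}\le12\eta+7\sqrt{\eta_0}+2\zeta. \tag{5}
$$
*If $\Delta\ge10\eta$, then on the same event $1-\alpha/\widehat\alpha\le96\eta_0/\Delta^2$ and*
$$
\|\widehat p_{\mathsf E}-p_{\mathsf E}\|_{\mathcal F}\le2\eta+(2\Delta+\zeta)\min\Big\{1,\frac{48\eta_0}{\Delta^2}\Big\}+\gamma^T. \tag{6}
$$
*These conclusions also hold with any number in $[\lambda,\widehat\lambda]$ in place of $\widehat\lambda$. With $\lambda$ itself, the error is at most $2\eta+\gamma^T$.*

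The extra cost of an unknown ratio involves $\eta_0$, which does not depend on $\mathcal F$. For a constant gap, (6) has the same order as the bound for known $\alpha$, even if $\zeta$ is large.

**Learning the Policy.** Given access to the environment, as in [1, 2], let $\widehat\pi$ minimize $\|p_\pi-\widehat p_{\mathsf E}\|_{\mathcal F}$ over a class $\Pi$. The triangle inequality gives
$$
\|p_{\widehat\pi}-p_{\mathsf E}\|_{\mathcal F}\le\inf_{\pi\in\Pi}\|p_\pi-p_{\mathsf E}\|_{\mathcal F}+2\|\widehat p_{\mathsf E}-p_{\mathsf E}\|_{\mathcal F}.
$$
This bounds the loss in normalized return for every reward in $\mathcal F$.

**Using Irreducibility When It Holds.** Let $T=\infty$ and $\beta=\alpha/(2-\alpha)$. Then $p_-=\beta p_++(1-\beta)p_{\mathsf{NE}}$ and $\lambda=4\beta/(1+3\beta)$. Following [4], let $\widehat\beta$ be the infimum of $(\widehat p_-f+\varepsilon)/(\widehat p_+f-\varepsilon)$ over $f$ with positive denominator, capped at $1$.

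On the event of Theorem 2, $\|\widehat p_\pm-p_\pm\|_{\mathcal F}\le\varepsilon$. Hence $\widehat\beta\ge\beta$, and $\widehat\beta\to\beta$ as $\varepsilon\to0$ whenever $\inf_fp_{\mathsf{NE}}f/p_{\mathsf E}f=0$. Using $\min\{\widehat\lambda,4\widehat\beta/(1+3\widehat\beta)\}$ therefore preserves Theorem 2. It also gives vanishing error, even without restarts, when $\mathcal F$ witnesses the irreducibility assumed in [1].

### 5.2 VPIL with a Deterministic Expert

Now let $\pi_{\mathsf E}$ belong to a finite class $\Pi$ of deterministic policies. We need neither restarts nor access to the environment. All policies may depend on the history, and the non-experts may randomize.

Let $C_\pi$ be the set of trajectories whose actions all agree with $\pi$. The *overlap* $\kappa$ is the smallest number such that $P_{\mathsf{NE}}(A)\le\kappa P_{\mathsf E}(A)$ for all events $A\subseteq C_{\pi_{\mathsf E}}$. It is always at most $1$. Let $N_\pm(A)$ count the trajectories of $\Gamma^\pm$ in $A$.

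**Algorithm 2** `VETO`

**Input:** $n$ pairs; a class $\Pi$; $L=\log(8|\Pi|/\delta)$.

1. Discard every $\pi\in\Pi$ for which some $\pi'$ in the original class satisfies
$$
\sqrt{N_+(C_{\pi'}\setminus C_\pi)}>\sqrt{N_-(C_{\pi'}\setminus C_\pi)}+2\sqrt L.
$$
2. **Return** a remaining policy $\widehat\pi$ maximizing $N_+(C_\pi)$, or any policy if none remains.

**Theorem 3.** *In every MDP, with probability at least $1-\delta$,*
$$
\mathrm{TV}(P_{\widehat\pi},P_{\mathsf E})\le\frac{576\,(2\alpha+\kappa)\log(8|\Pi|/\delta)}{\alpha^2n}.
$$

The same bound holds for the loss in any trajectory return with values in $[0,1]$. It has no explicit horizon factor and needs no gap. The two steps cover complementary cases. Where $\Gamma^-$ departs from the expert, comparisons expose a wrong policy. Where it mostly follows the expert, counting suffices.

If each non-expert picks the expert's action with probability at most $1-\nu$ at every step, then $\kappa\le(1-\nu)^T$. Once $\kappa\le\alpha$, the rate is $\log(|\Pi|/\delta)/(\alpha n)$. This is the rate of behavior cloning [3] when an oracle labels every expert trajectory in the pool.

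**Noisy Annotators.** Suppose the annotator reverses each mixed pair independently with an unknown probability $\xi<1/2$. The expert's weights in $P_+$ and $P_-$ become $\alpha^2+2\alpha(1-\alpha)(1-\xi)$ and $\alpha^2+2\alpha(1-\alpha)\xi$. Thus (3) holds with $\bar\alpha=\alpha(1-2\xi)$ in place of $\alpha$. Both algorithms and their proofs apply unchanged, with $\bar\alpha$ replacing $\alpha$ in Theorem 2 and in the denominator of Theorem 3.

## 6 Lower Bounds

In this section, we show that the rates cannot be improved. The bounds apply to learners that know the MDP and know which trajectories were paired.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $\alpha\le1/4$, $n\ge1$, $T=2H<\infty$ and $\gamma^H\le1/2$. In each case below there are an MDP and a finite family of instances such that every estimator of $p_{\mathsf E}$ from $n$ pairs incurs the stated error, with probability at least $1/7$, on some instance.*

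*(a) Let $d\in(0,1/2]$ and $\omega\in[0,1/2]$. The ratios lie in $[\alpha,2\alpha]$, and $|\mathcal F|=2$, $\zeta\le\omega+\gamma^H$ and $d/50\le\Delta\le d$. The error in $\|\cdot\|_{\mathcal F}$ is at least*
$$
c\,(d+\omega)\min\Big\{1,\frac1{\alpha d^2\sqrt n}\Big\}.
$$

*(b) Let $M\ge1$ be an integer. The ratio is $\alpha$, and $|\mathcal F|=2^M+1$ and $\zeta=\gamma^H$. The error in $\|\cdot\|_{\mathcal F}$ is at least $c\min\{1,\sqrt{M/(\alpha^2n)}\}$.*

*(c) Let $M\ge1$ be an integer and $\kappa\in[0,1/2]$. The ratio is $\alpha$, the overlap is $\kappa$, and the expert is one of $2^M$ deterministic policies. The total variation error is at least $c\min\{1,(\alpha+\kappa)M/(\alpha^2n)\}$. The same holds for estimating $P_{\mathsf E}$.*

Part (a) matches the middle term of (6). Taking $d=\min\{1/2,(\alpha^2n)^{-1/4}\}$ shows that the last two terms of (5) are necessary. Since one can take $\mathcal R_n=\sqrt{2\log|\mathcal F|/n}$, part (b) matches the first term.

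Consequently, over instances with ratio at least $\alpha$ and $\zeta\le\zeta_0$, where $2\gamma^H\le\zeta_0\le1$, the minimax error is of order
$$
\min\Big\{1,\ \sqrt{\frac{\log|\mathcal F|}{\alpha^2n}}+\frac1{(\alpha^2n)^{1/4}}+\zeta_0\Big\}.
$$
Here the failure probability is a constant below $1/7$, and the worst case is also taken over MDPs and classes of the given size. Part (c) matches Theorem 3, so for deterministic experts, knowing $\alpha$ improves the minimax error by at most a constant factor.

## 7 Conclusion

We extended expert recovery in VPIL beyond a known ratio and mutual irreducibility, and determined the minimax rates for stochastic and deterministic experts. The guarantees are statistical: RESTORE optimizes over $\mathcal F$, and VETO compares pairs of policies in a class that contains the expert. Efficient implementations remain open, as do rates for stochastic experts that Theorem 1 identifies without restarts.

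## A Proofs of the Theorems

Define $m=(P_++P_-)/2$ and $D=(P_+-P_-)/2$. Then
$$
m=\alpha P_{\mathsf E}+(1-\alpha)P_{\mathsf{NE}},\qquad D=\alpha(1-\alpha)(P_{\mathsf E}-P_{\mathsf{NE}}).
$$
Expanding (2) gives
$$
J=m\otimes m+D\otimes m-m\otimes D,\qquad P_{\mathsf E}=m+\frac D\alpha,\qquad P_{\mathsf{NE}}=m-\frac D{1-\alpha}. \tag{7}
$$
These identities do not use purity. In particular, $J$ and $(m,D)$ determine each other.

### A.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write $Q_x=m+xD$, so that $Q_{\pm1}=P_\pm$. By (7), $\rho$ is compatible exactly when $Q_{1/\rho}$ is pure and $Q_{-1/(1-\rho)}$ is a finite mixture of pure laws.

Let $I$ be the set of $\rho\in(0,1)$ for which both measures are nonnegative. It contains every compatible ratio. It is an interval, because $\{x:Q_x\ge0\}$ is convex.

Decreasing $\rho$ from $\alpha$ moves the second measure toward $m$, so that measure stays nonnegative. It moves the first beyond $P_{\mathsf E}$, away from $P_{\mathsf{NE}}$. Thus $I$ contains a point below $\alpha$ exactly when $P_{\mathsf E}\ge cP_{\mathsf{NE}}$ for some $c>0$. Symmetrically, it contains a point above $\alpha$ exactly when $P_{\mathsf{NE}}\ge cP_{\mathsf E}$ for some $c>0$. Hence $I=\{\alpha\}$ is equivalent to mutual irreducibility, which proves the first case of (c).

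We claim that a nonnegative $Q_x$ is pure if and only if
$$
Q_x(h,a)\,Q_x(h')=Q_x(h',a)\,Q_x(h) \tag{8}
$$
for all actions $a$ and all histories $h,h'$ ending in the same state at times before $T$. Necessity is clear. For sufficiency, set $\pi(a|s)=Q_x(h,a)/Q_x(h)$ for any positive-probability history $h$ ending in $s$, and define $\pi$ arbitrarily at other states. This is well defined by (8). As an affine combination of policy laws, $Q_x$ has initial law $\mu$ and satisfies $Q_x(h,a,s')=Q_x(h,a)\mathcal P(s'|s,a)$. Induction on the length of a history gives $Q_x=P_\pi$.

Each equation (8) has degree at most two in $x$ and has the root $1/\alpha>1$. If both $P_\pm$ are pure, it also has the roots $\pm1$, so it holds identically. Every $\rho\in I$ is then compatible, proving (a).

Otherwise, some equation (8) is nontrivial and has at most two roots. Every compatible $\rho$ gives the root $1/\rho$. If $K=1$, the roots are $1/\alpha$ and the negative number $-1/(1-\alpha)$. This proves (b).

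Finally, suppose the demonstrators disagree on a cycle at $\bar s$ and time $t$, and that $\rho\ne\alpha$ is compatible. One of $1/\rho$ and $1/\alpha$ lies strictly between $-1$ and the other. Hence
$$
P_\pi=wP_{\pi'}+(1-w)P_-
$$
for some policies $\pi,\pi'$ and $w\in(0,1)$.

Let $c_\sigma$ be the probability that a policy $\sigma$ follows the cycle from $\bar s$. For $j=0,1,2$, let $Y_j$ indicate that $s_t=\bar s$ and that the cycle is then followed $j$ times in succession. For $\psi=Y_2-2c_\pi Y_1+c_\pi^2Y_0$, stationarity gives
$$
\mathbb E_\sigma\psi=\Pr\nolimits_\sigma[s_t=\bar s]\,(c_\sigma-c_\pi)^2\ge0.
$$
Since $\mathbb E_\pi\psi=0$, we get $P_-\psi=0$. Every demonstrator has positive weight in $P_-$. So every demonstrator that can visit $\bar s$ at time $t$ has $c_\sigma=c_\pi$, a contradiction. □

*Two candidates can occur.* Let $T=2$, let distinct states be visited in a fixed order, and let the actions be $y_0,y_1\in\{\pm1\}$. Every law is a mixture of pure laws, and product laws are pure. Give $Q_x$ the density
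$$
1+\frac{x(y_0+y_1)}{20}+\frac{(6x-8)y_0y_1}{400}
$$
relative to the uniform law. It is positive for $-2\le x\le4$ and is a product for $x=2,4$. Thus the ratios $1/2$ and $1/4$ are both compatible.

*Proof of Corollary 1.* Both occupancy measures have full support on a finite set, so each contains a positive fraction of the other.

Every state is visited with positive probability by all demonstrators at some common time $t<|\mathcal S|$. Simple cycles have length at most $|\mathcal S|$. If there is no disagreement on a cycle, all demonstrators therefore give the same probability to each simple cycle. The transitions of any cycle decompose into simple cycles, so the same holds for all cycles.

Each demonstrator induces a finite irreducible, hence recurrent, chain. Given $s_0$, its trajectory is a concatenation of independent first-return cycles. All trajectory laws then coincide, contradicting $P_{\mathsf E}\ne P_{\mathsf{NE}}$. So Theorem 1(c) applies. □

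### A.2 Proof of Theorem 2

*Proof.* **Concentration.** For a $[0,1]$-valued class with Rademacher complexity $\mathcal R$, each one-sided uniform deviation of an empirical mean from its expectation is at most $2\mathcal R+\sqrt{\log(1/\delta')/(2n)}$ with probability at least $1-\delta'$ [19, Theorem 3.3].

The variable $f(X)$ is $f(s_G,a_G)$ times an indicator that does not depend on $f$. The discounted sum in step 1 is the conditional expectation of $f(s_G,a_G)\mathbb 1[G<T]$ given the trajectory. By Jensen's inequality, neither deleting terms nor taking conditional expectations increases the Rademacher complexity. Writing $p^T$ for the contribution to $p$ of times before $T$, we obtain
$$
\|\widehat q_\pm-q_\pm\|_{\mathcal F}\le\varepsilon,\qquad\|\widehat p_\pm-p^T_\pm\|_{\mathcal F}\le\varepsilon
$$
with probability at least $1-\delta/2$.

Condition on the first half. By Hoeffding's inequality, the four averages of $\widehat f(X)$ and $\widehat f(X)\widehat f(X')$ in step 3 are within $\varepsilon_0$ of their means with probability at least $1-\delta/2$. Then $\widehat\Psi_\pm(c)$ is within $3\varepsilon_0$ of its mean $\Psi_\pm(c)$ for all $c\in[0,1]$. We work on these events. No independence within a pair was used.

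**The selected discriminator.** Put $g=|q_{\mathsf E}\widehat f-q_-\widehat f|$. By (3), $q_+-q_-=\lambda(q_{\mathsf E}-q_-)$. Step 2 gives $\lambda g\ge\lambda\Delta-5\varepsilon$, so
$$
g\ge\Delta-5\eta. \tag{9}
$$

**The selected ratio.** Fix a stationary policy $\sigma$. Conditionally on $G$, a finite value of $R$, and the states and actions before $R$, the shifted process is a fresh run from $\mu$. The rule for $X'$ reads at most $H$ further transitions, and these are available when $R\le H$. Therefore $\mathbb E_\sigma[f(X)f(X')]=(q_\sigma f)^2$.

The statistic in step 3 thus has mean $(q_\sigma\widehat f-c)^2$ under $\sigma$. By (3) and Jensen's inequality,
$$
\Psi_+(c)-(1-u)\Psi_-(c)=\lambda(q_{\mathsf E}\widehat f-c)^2+(u-\lambda)\Psi_-(c),\qquad \Psi_-(c)\ge(q_-\widehat f-c)^2.
$$
The first expression vanishes at $u=\lambda$ and $c=q_{\mathsf E}\widehat f$, and its empirical version is within $6\varepsilon_0$ of it. Hence $\lambda$ satisfies (4). The solutions of (4) in $[\lambda,1]$ form a closed set, so the largest solution exists and $\widehat\lambda\ge\lambda$.

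At $u=\widehat\lambda$ and a minimizing $c$,
$$
12\varepsilon_0\ge\lambda(q_{\mathsf E}\widehat f-c)^2+(\widehat\lambda-\lambda)(q_-\widehat f-c)^2\ge\frac{\lambda(\widehat\lambda-\lambda)}{\widehat\lambda}\,g^2.
$$
The last step minimizes over real $c$. For any $u\in[\lambda,\widehat\lambda]$, the number $w=\lambda/u$ therefore satisfies
$$
(1-w)g^2\le12\eta_0. \tag{10}
$$

**The occupancy estimate.** By (3), the estimate $(\widehat p_+-(1-u)\widehat p_-)/u$ is within $2\varepsilon/u\le2\eta$ of $wp^T_{\mathsf E}+(1-w)p^T_-$. This measure is within $\gamma^T$ of $wp_{\mathsf E}+(1-w)p_-$.

The measures $p_{\mathsf E}-q_{\mathsf E}$ and $p_--q_-$ are nonnegative. The first has mass $\zeta$. The second has mass at most $\zeta+\Delta$, because $1\in\mathcal F$. Hence $\|p_{\mathsf E}-p_-\|_{\mathcal F}\le2\Delta+\zeta$, and the error is at most
$$
2\eta+(1-w)(2\Delta+\zeta)+\gamma^T. \tag{11}
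$$
Taking $w=1$ gives the claim for known $\lambda$.

By (9) and (10), $(1-w)\Delta\le5\eta+\sqrt{12\eta_0}$. Also $\gamma^T\le\zeta$, since $G\ge T$ forces $X=\bot$. Substituting in (11) proves (5).

If $\Delta\ge10\eta$, then $g\ge\Delta/2$ and $1-w\le48\eta_0/\Delta^2$, which proves (6). Finally, for $\widehat\alpha=u/(2-u)$,
$$
1-\frac\alpha{\widehat\alpha}=\frac{2(1-w)}{2-\lambda}\le2(1-w). \qquad\square
$$

### A.3 Proof of Theorem 3

*Proof.* For $\pi\in\Pi$, put $A_\pi=C_{\pi_{\mathsf E}}\setminus C_\pi$, $B_\pi=C_\pi\setminus C_{\pi_{\mathsf E}}$ and $e_\pi=P_{\mathsf E}(A_\pi)$.

**First disagreement.** Run any policy $\sigma$ and $\pi_{\mathsf E}$ with the same environment randomness. Their trajectories coincide until $\sigma$ first deviates from $\pi_{\mathsf E}$. This shows that $\kappa\le1$ and that $\mathrm{TV}(P_\pi,P_{\mathsf E})\le e_\pi$.

Let $F$ be the event that a trajectory follows both $\pi$ and $\pi_{\mathsf E}$ up to a history, before time $T$, at which they prescribe different actions. Under the coupling, if the run of $\sigma$ lies in $F$, so does the expert's run. Hence $P_\sigma(F)\le P_{\mathsf E}(F)=e_\pi$. The disjoint events $A_\pi$ and $B_\pi$ both lie in $F$. Averaging over demonstrators gives
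$$
P_+(A_\pi)+P_+(B_\pi)\le e_\pi. \tag{12}
$$

**Concentration.** A binomial variable $Y$ satisfies $\Pr[|\sqrt Y-\sqrt{\mathbb EY}|>\sqrt L]\le2e^{-L}$ [20]. This also follows from Chernoff's bound and $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$. With probability at least $1-8|\Pi|e^{-L}=1-\delta$, we therefore have
$$
\big|\sqrt{N_\pm(C)}-\sqrt{nP_\pm(C)}\big|\le\sqrt L\quad\text{for all }C\in\{A_\pi,B_\pi:\pi\in\Pi\}. \tag{13}
$$

**The expert survives.** Since $P_{\mathsf E}(B_\pi)=0$, (3) gives $P_+(B_\pi)\le P_-(B_\pi)$ for every $\pi$. By (13), step 1 does not discard $\pi_{\mathsf E}$.

**The output is accurate.** Write $A,B,e$ for the quantities associated with $\widehat\pi$.

Suppose first that $P_-(A)\le2e/3$. By (3),
$$
P_+(A)-P_-(A)=\lambda(e-P_-(A))\ge\alpha e/3.
$$
Because $\widehat\pi$ survived the comparison with $\pi_{\mathsf E}$, (13) gives $\sqrt{P_+(A)}-\sqrt{P_-(A)}\le4\sqrt{L/n}$. Also $P_+(A)\le(2\alpha+\kappa)e$. Thus
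$$
\frac{\alpha e}3\le4\sqrt{\frac Ln}\cdot2\sqrt{P_+(A)}\le8\sqrt{\frac{(2\alpha+\kappa)eL}n},
$$
which rearranges to the claim.

Otherwise $P_-(A)>2e/3$. Then $P_+(A)>2e/3$ by (3), and $P_+(B)<e/3$ by (12). Step 2 gives $N_+(B)\ge N_+(A)$. By (13),
$$
(\sqrt2-1)\sqrt{e/3}\le2\sqrt{L/n}.
$$
Hence $e\le70L/n$, which is below the claimed bound. □

### A.4 Proof of Theorem 4

We use the following facts from [21, Chapter 2].

- By Pinsker's inequality, $n\chi^2(J\|J')\le1/2$ implies $\mathrm{TV}(J^{\otimes n},J'^{\otimes n})\le1/2$.
- (Le Cam) If two data laws are within $1/2$ in total variation, then under one of them any estimator errs by at least half the distance between their targets with probability at least $1/4$.
- (Assouad) If data laws indexed by $v\in\{\pm1\}^M$ are within $1/2$ in total variation for neighboring indices, any estimator of $v$ has expected Hamming error at least $M/4$ for some $v$.

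In the last case, the Hamming error is at least $M/8$ with probability at least $1/7$, since it never exceeds $M$. Suppose the targets of $v$ and $v'$ are always at distance at least $b\,\mathrm{Ham}(v,v')/M$. Rounding an estimate to the nearest target then shows that its error is at least $b/16$ with probability at least $1/7$.

*Proof of (a).* **The MDP.** The initial state is a *loop* state with probability $1-\omega$ and an *exit* state otherwise. At either state the policy chooses a sign $y\in\{\pm1\}$. From the loop state, the process follows a corridor that records $y$ and restarts exactly $H$ steps after the decision. From the exit state, it enters an absorbing state that records $y$. All policies take one fixed action elsewhere.

Let $f$ indicate that the latest sign, including one chosen at the current step, is $+1$. Take $\mathcal F=\{1,f\}$.

A policy is described by the mean signs $(\theta,\phi)$ at the loop and exit states. For every policy,
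$$
1-\zeta=(1-\omega)(1-\gamma^H)\ge\tfrac14,\qquad qf=(1-\zeta)\frac{1+\theta}2,\qquad pf=\frac{1+w\theta+(1-w)\phi}2.
$$
Here $w$ is the probability that time $G$ falls in a loop. It does not depend on the policy, and $1/4\le w\le1-\omega$.

A trajectory contains at most two decisions. Its density relative to the policy $(0,0)$ has one of the forms
$$
1+\phi y,\qquad(1+\theta y)(1+\phi y'),\qquad(1+\theta y)(1+\theta y').
$$
These lie in $[1/4,9/4]$ when $|\theta|,|\phi|\le1/2$. An affine combination of policy laws is determined by its moments $(\theta,\phi,\theta\phi,\theta^2)$.

**Two instances.** Set
$$
h=\min\Big\{1,\frac1{51\alpha d^2\sqrt n}\Big\},\qquad\alpha_0=(1+h)\alpha,\qquad r=h(1-\alpha_0)\in[h/2,h].
$$
Instance 0 has ratio $\alpha_0$, and its expert law $E_0$ is that of $(0,0)$. Its non-expert law $N_0$ puts weight $(1-i/4-j/4-rij/16)/4$ on the policy $(id,j/2)$, for $i,j\in\{\pm1\}$. The moments of $N_0$ are $(-d/4,-1/8,-rd/32,d^2)$.

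With $m$ and $D$ taken from instance 0, put
$$
\widetilde E=m+D/\alpha=E_0+r(E_0-N_0),\qquad N_1=m-D/(1-\alpha).
$$
The law $N_1$ lies between $m$ and $N_0$, so it is a mixture of the five policies above. Instance 1 has ratio $\alpha$ and non-expert law $N_1$. Its expert law $E_1$ is that of $(rd/4,r/8)$.

The $\theta$-moment of $E_0-N_0$ is $d/4$. That of $E_1-N_1$ is
$$
\frac d4\cdot\frac{\alpha_0(1-\alpha_0)}{\alpha(1-\alpha)}\in[d/4,d/2].
$$
In an instance with ratio $\rho\le1/2$, the gap is this moment times $(1-\rho^2)(1-\zeta)/2$. Both instances therefore have $3d/128\le\Delta\le d/4$.

**Indistinguishability.** The moments of $\widetilde E$ are $(rd/4,r/8,r^2d/32,-rd^2)$. The first three agree with those of $E_1$. The two densities thus differ by at most $rd^2+r^2d^2/16\le2hd^2\le1/2$, and both lie in $[0,9/4]$.

Let $J_0,J_1$ be the pair laws of the two instances. By (7), substituting $(\alpha,\widetilde E,N_1)$ in (2) gives $J_0$. Replacing $\widetilde E$ by $E_1$ gives $J_1$, and changes the pair density by at most
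$$
\big(2\alpha^2+2\alpha(1-\alpha)\big)\cdot\tfrac94\cdot2hd^2=9\alpha hd^2.
$$
The density of $J_0$ is at least $1/16$. Hence $n\chi^2(J_1\|J_0)\le1296\,n\alpha^2h^2d^4\le1/2$.

The two experts' values of $pf$ differ by
$$
\frac12\Big(\frac{wrd}4+\frac{(1-w)r}8\Big)\ge\frac{h(d+\omega)}{64}.
$$
Le Cam's bound completes the proof. □

For the remaining parts, consider two instances with the same ratio $\alpha\le1/2$, the same non-expert law $N$, and expert laws $E,E'$. By (2),
$$
\mathrm{TV}(J,J')\le2\alpha\,\mathrm{TV}(E,E'). \tag{14}
$$
If also $E,E'\le N/\alpha$, put $g=|E-E'|/N$. Then
$$
|J-J'|(\tau,\tau')\le\alpha\big(3g(\tau)+g(\tau')\big)N(\tau)N(\tau').
$$
Since $J'\ge N\otimes N/4$, it follows that
$$
\chi^2(J\|J')\le64\alpha^2\,\mathbb E_Ng^2. \tag{15}
$$

*Proof of (b).* Use $M$ equally likely loop states and no exit state. Each corridor records its index $j$ and its sign $y$. The non-expert chooses signs uniformly. Expert $v$ has mean sign $bv_j$ at state $j$, where
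$$
b=\min\Big\{\frac12,\frac{\sqrt{M/n}}{68\alpha}\Big\}.
$$
Let $\mathcal F$ consist of $1$ and the functions $f_v=\mathbb 1[y=v_j]$. Evaluating $f_v$ shows that the occupancy measures of experts $v$ and $v'$ are at distance at least $b\,\mathrm{Ham}(v,v')/M$.

Each expert's density relative to $N$ is at most $9/4\le1/\alpha$. If $v$ and $v'$ differ only at $j_0$, then $g\le3b(\mathbb 1[j=j_0]+\mathbb 1[j'=j_0])$, where $j,j'$ are the two decision states. So $\mathbb E_Ng^2\le36b^2/M$. By (15), $n\chi^2\le2304\,n\alpha^2b^2/M\le1/2$, and Assouad's bound applies. □

*Proof of (c).* The initial states $1,\dots,M$ each have probability $b/M$, and state $0$ has probability $1-b$. The first action lies in $\{+1,-1,0\}$. The process then enters an absorbing state that records the initial state and this action, and there all policies play $0$.

Expert $v$ plays $v_j$ at $j\ge1$ and $+1$ at state $0$. The non-expert plays each of $\pm1$ with probability $\kappa$, and $0$ otherwise. The overlap is therefore $\kappa$. Both the occupancy measures and the trajectory laws of experts $v,v'$ are at total variation distance $b\,\mathrm{Ham}(v,v')/M$.

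If $\kappa\ge\alpha$, every expert law is at most $N/\alpha$, and neighbors have $\mathbb E_Ng^2=2b/(\kappa M)$. Take $b=\min\{1,\kappa M/(256\alpha^2n)\}$. Then (15) gives $n\chi^2\le1/2$.

If $\kappa<\alpha$, take $b=\min\{1,M/(4\alpha n)\}$. By (14), neighboring data laws are within $2n\alpha b/M\le1/2$ in total variation.

In both cases $b\ge\min\{1,(\alpha+\kappa)M/(512\alpha^2n)\}$, and Assouad's bound completes the proof. □
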